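# THE OPTIMAL ERROR OF ROBUST GRAPH SIGNAL SAMPLING ON DENSE ERDŐS–RÉNYI GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust graph signal sampling, one selects $k$ of $N$ nodes and an adversary erases $\tau$ of the samples. We determine the best error that any selection rule can achieve on Erdős–Rényi graphs as $N\to\infty$. We assume a fixed edge probability $p$, a fixed bandwidth $K\ge2$ for the combinatorial Laplacian, white signal coefficients and noise, and $k=N^{\theta+o(1)}$ with $0<\theta\le1$. A single erasure raises the SNR threshold for vanishing error from $N/k$ to $N\ln N/k$. At the latter scale, with $\tau/k$ bounded away from one, the limit of the optimal worst-case error is the value of an explicit design problem in dimension $K-1$. When $\theta=1$ and $k=o(N)$, the robust greedy algorithm of Güler et al. attains this limit for $\tau=1$ and for every fixed $\tau\ge K-1$. For $\tau=1$, its SNR advantage over conventional greedy selection is then exactly the factor $1/(4p(1-p))$.

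***Index Terms*—** Graph signal sampling, adversarial erasures, lower bounds, random graphs, optimal design.

## 1. INTRODUCTION

A bandlimited graph signal is a combination of a few low-frequency Laplacian eigenvectors. When it is observed in noise, the mean-squared error (MSE) of its reconstruction depends on which nodes are sampled. Greedy selection of these nodes has guarantees based on approximate submodularity [1].

Güler, Jayawant, Avestimehr and Ortega [2] introduced the version in which any $\tau$ of the $k$ samples may be lost. They proposed a robust greedy algorithm, proved a guarantee with an additive loss proportional to $\tau$, and reported gains over conventional greedy selection on random graphs, including Erdős–Rényi graphs with $p=0.2$. Guarantees for general deletion-robust objectives appear in [3–5]. All of these compare an algorithm with an optimum whose value is unknown. They leave open how much error is unavoidable and how much a better algorithm could gain.

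We answer these questions asymptotically for the Erdős–Rényi model of [2], with $p$ and $K$ fixed and $k=N^{\theta+o(1)}$. Let $\gamma$ be the SNR and suppose that $\gamma k/(2N\ln N)\to s$. Theorem 1 gives the limit of the optimal worst-case MSE. In the simplest case, where $\theta=1$, $k=o(N)$ and $\tau\ge1$ is fixed, the limit is

$$\frac{\min\{\tau,K-1\}}{1+s/(4p(1-p))}.$$

Theorem 2 shows that in this case the algorithm of [2] attains the limit if $\tau=1$ or $\tau\ge K-1$. For $\tau=1$, conventional greedy selection has limiting error $1/(1+s)$. At $p=0.2$ the difference is 1.94 dB of SNR, and no algorithm can enlarge it.

The cause is that each nonconstant eigenvector in the band concentrates on one node of very small degree. Once that node is erased, the corresponding coefficient must be estimated from the tail of the eigenvector. Localization by degree is a known phenomenon. It was studied by perturbation theory in [6], and proved for adjacency matrices of sparse random graphs in [7]. The fluctuations of extreme Laplacian eigenvalues, including their shift from the extreme degrees, were found in [8, 9]. Sampling requires finer information, namely the leading term of every tail entry, because a sampler can seek out exceptional nodes. We obtain it with a leave-one-out argument of the kind used in [10]. We also borrow two classical ideas from experimental design: factorial designs [11] and the analysis of sequential designs by averaging [12].

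Throughout, bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. "With high probability" (w.h.p.) means with probability tending to one. Limits of random quantities are in probability. Implied constants may depend on the fixed parameters, but not on nodes or sampling sets.

## 2. SYSTEM MODEL

Fix $p\in(0,1)$ and $K\ge2$, and put $d=K-1$. The graph has $N$ nodes, and each edge is present independently with probability $p$. Let $\mathbf A$ be its adjacency matrix and $\mathbf L$ its combinatorial Laplacian. Let $\mathbf v_0=\mathbf 1/\sqrt N,\mathbf v_1,\dots,\mathbf v_d$ be orthonormal eigenvectors for the $K$ smallest eigenvalues of $\mathbf L$, in increasing order.

The signal is a combination of these vectors with centered, uncorrelated coefficients of unit variance. Each sample carries uncorrelated noise of variance $1/\gamma$. Put $\mathbf r_u=(v_0(u),\dots,v_d(u))^T$. The best linear estimator from the samples on a set $\mathcal A$ has error covariance and MSE [1, 2]

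$$\mathbf C(\mathcal A)=\Big(\mathbf I+\gamma\sum_{u\in\mathcal A}\mathbf r_u\mathbf r_u^T\Big)^{-1},\qquad \mathrm{MSE}(\mathcal A)=\operatorname{tr}\mathbf C(\mathcal A).\tag{1}$$

The matrix $\mathbf C$ is indexed by $0,\dots,d$. It decreases in the semidefinite order when $\mathcal A$ or $\gamma$ grows.

Let $a=\sqrt{2\ln N}$ and $\sigma=\sqrt{p(1-p)}$. Define $X_{uv}=(A_{uv}-p)/(\sigma\sqrt N)$ for $u\ne v$, and $X_{uu}=0$. Write $\mathbf x_u$ for column $u$ of $\mathbf X$, and put $\boldsymbol\Delta=\mathbf X\mathbf 1$. Then

$$\mathbf L=p(N\mathbf I-\mathbf 1\mathbf 1^T)+\sigma\sqrt N\,\mathbf H,\qquad \mathbf H=\operatorname{diag}(\boldsymbol\Delta)-\mathbf X.\tag{2}$$

List the nodes as $h_1,h_2,\dots$ by increasing degree. We call $\mathcal H=\{h_1,\dots,h_d\}$ the set of *anchors*.

We use the following standard facts. By [13] and Hoeffding's inequality, w.h.p.

$$\|\mathbf X\|\le3,\qquad \mathbf x_u^T\mathbf x_v=\delta_{uv}+O(a/\sqrt N)\quad\text{for all }u,v.\tag{3}$$

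By the results on extreme degrees and their gaps in [14, Ch. 3], w.h.p.

$$\Delta_{h_j}=-a+o(1),\qquad \Delta_{h_{j+1}}-\Delta_{h_j}\ge a^{-3/2}\qquad(1\le j\le d).\tag{4}$$

Finally, let $\mathbf Z$ consist of a fixed number of independent standardized $\mathrm{Bin}(n_i,p)$ variables, with each $n_i$ of order $N$. For fixed $r>0$ and a fixed open set $\mathcal O\ni\mathbf z$, moderate deviation estimates [15, Sec. 3.7] give

$$\mathbb P(\|\mathbf Z\|/a\ge r)\le N^{-r^2+o(1)},\qquad \mathbb P(\mathbf Z/a\in\mathcal O)\ge N^{-\|\mathbf z\|^2-o(1)}.\tag{5}$$

In particular, by Markov's inequality, $\mathcal B=\{u:\Delta_u<-0.9a\}$ has at most $N^{1/4}$ elements w.h.p.

**Lemma 1.** *W.h.p., with a suitable choice of signs, the following holds for $1\le j\le d$, uniformly in $u\ne h_j$:*

$$v_j(u)=\frac{X_{uh_j}+(\mathbf X^2)_{uh_j}/a+o(N^{-1/2})}{\Delta_u-\Delta_{h_j}}=O\Big(\frac{a^{3/2}}{\sqrt N}\Big).\tag{6}$$

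*Moreover, $\sum_{u\ne h_j}v_j(u)^2=O(a^{-2})$ and $v_j(h_j)=1-o(1)$.*

*Proof.* *Step 1: eigenvalues.* Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\mathbf H$. Weyl's inequality gives $|\mu_j+a|\le4$ for $j\le d$. Since $\mathbf H\mathbf 1=\mathbf 0$, (2) shows that $\mathbf v_j$ is an eigenvector for $\mu_j$.

We have $\|\boldsymbol\Delta\|\le3\sqrt N$, and the entries of $\mathbf X$ are $O(N^{-1/2})$. Hence $\|\mathbf H\mathbf x_u\|=O(1)$. For the test vectors $\boldsymbol\phi_j=\mathbf e_{h_j}+\mathbf x_{h_j}/a$, (3) now gives

$$\boldsymbol\phi_i^T\boldsymbol\phi_j=\delta_{ij}+O(a^{-2}),\qquad \boldsymbol\phi_i^T(\mathbf H+a\mathbf I)\boldsymbol\phi_j=\delta_{ij}\big(\Delta_{h_j}+a-a^{-1}\big)+O(a^{-2}).$$

By (4) and the Courant–Fischer theorem,

$$\mu_j+a^{-1}\le\Delta_{h_j}+O(a^{-2}).\tag{7}$$

*Step 2: a truncated resolvent.* Put $U_u=\max\{-0.9a-\Delta_u,0\}$, $\mathbf U=\operatorname{diag}(U_u)$ and $\mathbf H'=\mathbf H+\mathbf U$. For $|E-a|\le4$ we have $\mathbf H'+E\mathbf I\succeq(0.1a-7)\mathbf I$. Let $\mathbf R^u$ and $\mathbf R^{ub}$ be the inverses of this matrix after deleting the rows and columns in the superscript. Both have norm $O(1/a)$. Vectors multiplying them are restricted to the remaining coordinates.

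As in Step 1, every principal submatrix $\mathbf M$ of $\mathbf H'$ satisfies $\|\mathbf M\mathbf x_u\|=O(1)$. The identity

$$(\mathbf M+E\mathbf I)^{-1}\mathbf x=\mathbf x/E-(\mathbf M+E\mathbf I)^{-1}\mathbf M\mathbf x/E\tag{8}$$

therefore gives

$$\mathbf x_u^T\mathbf R^u\mathbf x_u=a^{-1}+O(a^{-2}).\tag{9}$$

For $b\ne u$, the Schur complement formula gives

$$\mathbf x_u^T\mathbf R^u\mathbf e_b=R^u_{bb}\big(X_{ub}+\mathbf x_u^T\mathbf R^{ub}\mathbf x_b\big),\tag{10}$$

with $R^u_{bb}=1/(0.1a+O(1))$ when $b\in\mathcal B$.

To estimate the last term of (10), form the submatrix of $\mathbf H'$ without $u$ and $b$, using $\Delta_v-X_{vu}$ in place of each $\Delta_v$. Call it $\widetilde{\mathbf M}$. This replacement changes the matrix by $O(N^{-1/2})$ in norm, and its resolvent by $O(a^{-2}N^{-1/2})$. By (8),

$$(\widetilde{\mathbf M}+E\mathbf I)^{-1}\mathbf x_b=\mathbf x_b/E+\mathbf g,\qquad \|\mathbf g\|=O(a^{-2}).$$

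Define $\mathbf g=\mathbf 0$ on graphs where this inverse does not exist. Then $\mathbf g$ is independent of the edges at $u$. By Hoeffding's inequality, $|\mathbf x_u^T\mathbf g|=O(a\|\mathbf g\|/\sqrt N)$ except with probability $N^{-4}$.

Take a union bound over $u$, $b$ and a grid of values of $E$ with mesh $1/N$. Between grid points, $\mathbf R^{ub}$ changes by $O(1/N)$. Thus w.h.p., for all $u\ne b$ and all $|E-a|\le4$,

$$\mathbf x_u^T\mathbf R^{ub}\mathbf x_b=(\mathbf X^2)_{ub}/a+O\big(1/(a\sqrt N)\big).\tag{11}$$

*Step 3: eigenvectors.* Take $\boldsymbol\psi=\mathbf v_j$ and $E=-\mu_j$, so that $(\mathbf H'+E\mathbf I)\boldsymbol\psi=\mathbf U\boldsymbol\psi$. The rows other than $u$ show that, off $u$, the vector $\boldsymbol\psi$ equals $\mathbf R^u(\mathbf x_u\psi_u+\mathbf U\boldsymbol\psi)$. Row $u$ reads $(\Delta_u+E)\psi_u=\mathbf x_u^T\boldsymbol\psi$. Substituting and using (9)–(11),

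$$\big(\Delta_u-\mu_j-a^{-1}+O(a^{-2})\big)\psi_u=\sum_{b\in\mathcal B\setminus\{u\}}\omega_{ub}\Big(X_{ub}+\frac{(\mathbf X^2)_{ub}}a+o(N^{-1/2})\Big)\psi_b.\tag{12}$$

Here $\omega_{ub}=U_bR^u_{bb}=O(1)$, and $\omega_{ub}=1+o(1)$ if $b$ is an anchor. By (3) and Cauchy–Schwarz, the right side is $O(N^{-3/8})$.

Since $\boldsymbol\psi=(\mathbf H'+E\mathbf I)^{-1}\mathbf U\boldsymbol\psi$ and $\|\mathbf U\|=O(a)$, the norm of $\boldsymbol\psi$ on $\mathcal B$ is bounded below. So some node $h$ has $|\psi_h|\ge cN^{-1/8}$, for a constant $c>0$. Equation (12) at $u=h$ gives $\Delta_h=\mu_j+a^{-1}+O(a^{-2})$. By (4) and (7), $h\in\{h_1,\dots,h_j\}$.

For $u\ne h$, the coefficient on the left of (12) is therefore $(1+o(1))(\Delta_u-\Delta_h)$, where $|\Delta_u-\Delta_h|\ge a^{-3/2}$. It follows that

$$\sum_{b\in\mathcal B\setminus\{h\}}|\psi_b|=O(a^{3/2}N^{-1/8})=o(1).$$

Returning to (12),

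$$(\Delta_u-\Delta_h)\psi_u=\big(X_{uh}+(\mathbf X^2)_{uh}/a\big)\psi_h+o(N^{-1/2}).$$

Thus $\psi_u=O(a^{3/2}/\sqrt N)$ for $u\ne h$, and $\psi_u=O(1/(a\sqrt N))$ for $u\notin\mathcal B$. Summing gives $\sum_{u\ne h}\psi_u^2=O(a^{-2})$. Orthogonal eigenvectors must then have different nodes $h$, so $h=h_j$ by induction on $j$. □

For $u\notin\mathcal H$, define $\alpha_u=-\Delta_u/a$ and three vectors in $\mathbb R^d$:

$$\mathbf w_u=\big(a\sqrt N\,v_j(u)\big)_j,\qquad \boldsymbol\xi_u=\big(\sqrt N X_{uh_j}\big)_j,\qquad \mathbf y_u=\big(\sqrt N(\mathbf X^2)_{uh_j}/a\big)_j.$$

Then $\mathbf r_u=N^{-1/2}(1,\mathbf w_u/a)$. Lemma 1 gives $\|\mathbf w_u\|\le a^3$. Whenever $1-\alpha_u$ is at least a positive constant, it also gives

$$\mathbf w_u=\frac{\boldsymbol\xi_u+\mathbf y_u}{1-\alpha_u}+o(1).\tag{13}$$

The *type* $\boldsymbol\xi_u$ records which anchors are adjacent to $u$. It lies in $\Xi=\{-p/\sigma,(1-p)/\sigma\}^d$. Let $\pi$ be the product distribution on $\Xi$ in which each coordinate is positive with probability $p$. It has mean $\mathbf 0$ and covariance $\mathbf I$.

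**Definition 1.** *(Design region) For $0<\theta\le1$, let*

$$\Omega_\theta=\Big\{\frac{\boldsymbol\xi+\mathbf y}{1-\alpha}:\ \boldsymbol\xi\in\Xi,\ \alpha^2+\|\mathbf y\|^2\le1-\theta\Big\}.$$

This set is compact, and $\Omega_1=\Xi$. The next lemma shows that it describes the rows available to a sampler with budget $N^\theta$.

**Lemma 2.** *For fixed $\theta\in(0,1]$ and $\epsilon>0$, there is $\delta>0$ such that w.h.p.:*

*(a) At most $N^{\theta-\delta}$ of the $\mathbf w_u$ are farther than $\epsilon$ from $\Omega_\theta$.*

*(b) If $\theta<1$, every point of $\Omega_\theta$ is within $\epsilon$ of at least $N^{\theta+\delta}$ of the $\mathbf w_u$.*

*(c) Each type $\boldsymbol\xi$ occurs $(\pi(\boldsymbol\xi)+o(1))N$ times, and $\|\mathbf w_u-\boldsymbol\xi_u\|\le\epsilon$ for all but $N^{1-\delta}$ nodes.*

*Proof.* We first remove the dependence on the choice of anchors. Fix any $d$ distinct nodes, define $\boldsymbol\xi_u$ and $\mathbf y_u$ relative to them, and condition on the edges that touch them. Except with superpolynomially small probability, each type count is within $N^{2/3}$ of $\pi(\boldsymbol\xi)N$. Call such a conditioning balanced.

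By (5), the probability that all $d$ nodes have $\Delta\le-a+1$ is at most $N^{-d+o(1)}$. This event is determined by the conditioning, and w.h.p. the true anchors satisfy it. There are at most $N^d$ tuples. Hence any property that fails with probability at most $N^{-c}$, for a constant $c>0$, under every balanced conditioning holds w.h.p. for the true anchors. The type counts in (c) follow from the same union bound.

Under a balanced conditioning, $\boldsymbol\zeta_u=(\alpha_u,\mathbf y_u)$ satisfies

$$a\boldsymbol\zeta_u=\sum_vX_{uv}\,(-1,\boldsymbol\xi_v)+O(N^{-1/2}),\tag{14}$$

where $v$ ranges outside the tuple. Grouping by type writes this sum as a matrix times a vector of $2^d$ independent standardized binomials. The matrix converges to the one with columns $\sqrt{\pi(\boldsymbol\xi)}\,(-1,\boldsymbol\xi)$, whose rows are orthonormal. Therefore both bounds in (5) hold with $\boldsymbol\zeta_u$ in place of $\mathbf Z/a$.

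Choose $r<1$ slightly larger than $\sqrt{1-\theta}$. The expected number of nodes with $\|\boldsymbol\zeta_u\|\ge r$ is at most $N^{1-r^2+o(1)}$, and $1-r^2<\theta$. Markov's inequality and (13) prove (a). The same argument with small $r$ proves the rest of (c).

For (b), compactness reduces the claim to finitely many points given by pairs $(\boldsymbol\xi,\boldsymbol\zeta)$ with $\|\boldsymbol\zeta\|^2<1-\theta$. Take $\lfloor N/\ln N\rfloor$ nodes of type $\boldsymbol\xi$, and omit the edges among them from (14). By Hoeffding's inequality, this changes every sum by $O(1)=o(a)$, except with probability $1/N$. The shortened sums are independent and still satisfy (5). By Chernoff's bound, at least $N^{1-\|\boldsymbol\zeta\|^2-o(1)}$ of these nodes have $\boldsymbol\zeta_u$ in any given neighborhood of $\boldsymbol\zeta$, except with probability $O(1/N)$. Now apply (13). □

Let $\bar{\mathbf w}_u$ be a point of $\Omega_\theta$ nearest to $\mathbf w_u$. If $k=N^{\theta+o(1)}$, then Lemma 2(a) and $\|\mathbf w_u\|\le a^3$ give, uniformly over sets $\mathcal A$ of at most $k$ non-anchors,

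$$\sum_{u\in\mathcal A}\|\mathbf w_u-\bar{\mathbf w}_u\|^2=o(k),\qquad\sum_{u\in\mathcal A}\|\mathbf w_u\|^2=O(k).\tag{15}$$

## 3. PROBLEM FORMULATION

For $0\le\tau<k$, the worst-case error of a set of $k$ nodes and its optimum are

$$\mathrm{Err}(\mathcal S)=\max_{\mathcal D\subseteq\mathcal S,\ |\mathcal D|=\tau}\mathrm{MSE}(\mathcal S\setminus\mathcal D),\qquad \mathrm{Err}^*=\min_{|\mathcal S|=k}\mathrm{Err}(\mathcal S).$$

The objective maximized in [2] is $K-\mathrm{Err}(\mathcal S)$. We let $k,\tau,\gamma$ depend on $N$ so that $t=\min\{\tau,d\}\ge1$ is constant and

$$\frac{\ln k}{\ln N}\to\theta\in(0,1],\qquad \frac kN\to\kappa,\qquad \frac\tau k\to\rho<1,\qquad \frac{\gamma k}{2N\ln N}\to s\in(0,\infty).\tag{16}$$

Note that $\gamma\to\infty$, and that $\kappa>0$ forces $\theta=1$.

**Definition 2.** *(Design and its cost) A design is a probability measure $\nu$ on $\Omega_\theta$ with $\kappa\nu\le\pi$. Its cost is*

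$$\Phi(\nu)=\max_{T}\ \sup_{\nu'}\ \operatorname{tr}\big(\mathbf I+s(1-\rho)\operatorname{Cov}(\nu')_{TT}\big)^{-1}.\tag{17}$$

*Here $T$ ranges over the $t$-element subsets of $\{1,\dots,d\}$, and $\nu'$ over the probability measures with $(1-\rho)\nu'\le\nu$.*

The set $T$ represents the erased anchors, and $\nu'$ represents the other surviving samples. The following rule implements a design using only adjacencies, degrees and common-neighbor counts.

---

**Algorithm 1** Sampling from a finitely supported design $\nu$

1. Select the $d$ anchors.
2. For each other node with $\alpha_u\le1-\theta/3$, compute $\hat{\mathbf w}_u=(\boldsymbol\xi_u+\mathbf y_u)/(1-\alpha_u)$.
3. For each atom $\mathbf w$ of $\nu$, select the $\lfloor(k-d)\nu(\mathbf w)\rfloor$ unselected nodes whose $\hat{\mathbf w}_u$ are nearest to $\mathbf w$, or as many as remain.
4. Fill the rest of the budget arbitrarily.

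---

Its analysis and the matching lower bound rest on one estimate.

**Lemma 3.** *Assume (16) and fix $\epsilon>0$. Let $\mathcal A$ contain $n\in[\epsilon k,k]$ non-anchors, and let $\boldsymbol\Sigma$ be the empirical covariance of their $\bar{\mathbf w}_u$. Put $T=\{j\le d:h_j\notin\mathcal A\}$. W.h.p., uniformly in $\mathcal A$,*

$$\mathbf C(\mathcal A)_{TT}=\big(\mathbf I+s(n/k)\boldsymbol\Sigma_{TT}\big)^{-1}+o(1),$$

*and all other entries of $\mathbf C(\mathcal A)$ are $o(1)$.*

*Proof.* In the form $\mathbf z^T\mathbf C(\mathcal A)^{-1}\mathbf z$, substitute $z_0=z_0'/a$, $\mathbf z_T=\mathbf z_T'$, and $z_j=z_j'/\sqrt\gamma$ for the remaining $j$. By Lemma 1, $\mathbf r_{h_j}=v_j(h_j)\mathbf e_j+O(a^{3/2}/\sqrt N)$. Also $\gamma a^3/N\to0$ and $\gamma/(Na^2)=(s+o(1))/k$. With (15), the form becomes

$$\sum_{j=1}^dz_j'^2+\frac sk\sum_{u\in\mathcal A\setminus\mathcal H}\big(z_0'+\bar{\mathbf w}_{u,T}^T\mathbf z_T'\big)^2+o(\|\mathbf z'\|^2).$$

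This form is uniformly positive definite, because $n\ge\epsilon k$ and $\Omega_\theta$ is bounded. Its inverse is therefore bounded, and the error term changes that inverse by $o(1)$. Minimizing over the coordinates outside $T$ gives the Schur complement $\mathbf I+s(n/k)\boldsymbol\Sigma_{TT}$. Undoing the substitution multiplies every entry of the inverse outside $T\times T$ by $o(1)$. □

**Theorem 1.** *Under (16),*

$$\mathrm{Err}^*\to\Phi^*:=\min_\nu\Phi(\nu),$$

*where the minimum is over all designs. For each finitely supported design $\nu$, the worst-case error of Algorithm 1 tends to $\Phi(\nu)$.*

*Proof.* Formula (17) defines $\Phi$ on all probability measures on $\Omega_\theta$. It is Lipschitz in the Wasserstein-1 distance. Indeed, a coupling of $\nu$ and $\tilde\nu$ with mean displacement $\epsilon$ carries any $\nu'$ admissible for $\nu$ to one admissible for $\tilde\nu$, with mean displacement at most $\epsilon/(1-\rho)$. Hence the minimum exists, and finitely supported designs approach it.

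For a set $\mathcal S$ of $k$ nodes, let $\nu_{\mathcal S}$ be the empirical distribution of $\bar{\mathbf w}_u$ over $\mathcal S\setminus\mathcal H$. We claim that, uniformly in $\mathcal S$,

$$\mathrm{Err}(\mathcal S)\ge\Phi(\nu_{\mathcal S})-o(1),\qquad\text{and}\qquad \mathrm{Err}(\mathcal S)=\Phi(\nu_{\mathcal S})+o(1)\ \text{ if }\mathcal H\subseteq\mathcal S.\tag{18}$$

For the lower bound, fix $T$ and $\nu'$ in (17). The measure $\nu'$ corresponds to weights in $[0,1]$ on $\mathcal S\setminus\mathcal H$ with sum $(1-\rho)|\mathcal S\setminus\mathcal H|$. Fixing the weighted moments of orders zero, one and two imposes $O(1)$ linear equations. A vertex of the resulting polytope has $O(1)$ fractional weights.

Let the adversary erase the sampled anchors indexed by $T$ and the nodes of weight less than one. Adjust $o(k)$ non-anchors so that exactly $\tau$ nodes are erased. The surviving non-anchors have covariance $\operatorname{Cov}(\nu')+o(1)$. Supplying any missing anchors outside $T$ can only reduce the MSE, so Lemma 3 proves the lower bound.

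If $\mathcal H\subseteq\mathcal S$, an erasure removes at most $t$ anchors, and removing further anchors can only increase the MSE. The empirical distribution of the surviving non-anchors is within $o(1)$ in total variation of an admissible $\nu'$. Lemma 3 gives the matching upper bound, proving (18).

Every $\nu_{\mathcal S}$ is a design if $\kappa=0$. If $\kappa>0$, it is within $o(1)$ of a design by Lemma 2(c). Thus $\mathrm{Err}^*\ge\Phi^*-o(1)$.

Finally, by (13) and Lemma 2(b, c), all but $o(k)$ nodes chosen by Algorithm 1 have $\mathbf w_u$ within $o(1)$ of their atom. Hence $\nu_{\mathcal S}\to\nu$, and (18) completes the proof. □

When $\tau=o(k)$, the limit has a closed form in two cases.

**Corollary 1.** *Assume (16) with $\rho=0$. Then $\Phi^*=t/(1+sg)$, where:*

*(a) $g=\dfrac1{4p(1-p)}$ if $\theta=1$ and $\kappa\le(2\min\{p,1-p\})^d$;*

*(b) $g=\bigg(\dfrac{1+\sqrt{(1-\theta)(1+\theta/d)}}{\theta}\bigg)^2$ if $p=1/2$.*

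*Proof.* In both cases there is a point $\mathbf c$ such that

$$\mathbf c+\sqrt g\,\{\pm1\}^d\ \subseteq\ \Omega_\theta\ \subseteq\ \{\mathbf w:\|\mathbf w-\mathbf c\|^2\le dg\}.\tag{19}$$

In case (a), this holds because $\Xi$ is the vertex set of a cube of side $1/\sigma$.

In case (b), $\Xi=\{\pm1\}^d$ and we take $\mathbf c=\mathbf 0$. If $\|\mathbf y\|=\sqrt d\,z$, then $\|\boldsymbol\xi+\mathbf y\|\le\sqrt d(1+z)$, with equality at $\mathbf y=z\boldsymbol\xi$. So (19) holds with $\sqrt g$ replaced by the maximum $M$ of $(1+z)/(1-\alpha)$ over $\alpha^2+dz^2\le1-\theta$. By Cauchy–Schwarz,

$$M-1=\max(M\alpha+z)=\sqrt{(1-\theta)(M^2+1/d)}.$$

Solving gives $M^2=g$.

By (19), every design has total variance at most $dg$. Its $t$ smallest coordinate variances therefore sum to at most $tg$. The inequality $\operatorname{tr}\mathbf M^{-1}\ge t^2/\operatorname{tr}\mathbf M$, valid for positive definite $t\times t$ matrices, gives $\Phi\ge t/(1+sg)$. The uniform measure on the cube vertices in (19) is a design with covariance $g\mathbf I$, so it attains this value. □

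In case (a), it is thus asymptotically optimal to take the anchors and equally many nodes of each type. In case (b), smaller budgets allow the use of rarer and more informative nodes. For example, $K=5$ and $k\sim\sqrt N$ give $g=49/4$.

When at least half of the samples are erased, the cost can stay positive however large $s$ is.

**Corollary 2.** *Assume (16) with $\rho>0$, $\theta=1$ and $\kappa\le(2\min\{p,1-p\})^d$. Put $\ell=\min\{d,\lfloor\log_2\frac1{1-\rho}\rfloor\}$. Then $\Phi^*\ge\ell$ for every $s$, and $\Phi^*\to\ell$ as $s\to\infty$.*

*Proof.* Here $t=d$. Under any design, some assignment of the first $\ell$ coordinates has probability at least $2^{-\ell}\ge1-\rho$. Conditioning on it gives an admissible $\nu'$ whose covariance has at least $\ell$ zero eigenvalues. Hence $\Phi^*\ge\ell$.

Under the uniform design, an admissible $\nu'$ has at least $(1-\rho)2^d$ atoms. An affine subspace of dimension $m$ contains at most $2^m$ cube vertices, since it projects injectively onto some $m$ coordinates [16]. So $\operatorname{Cov}(\nu')$ has rank at least $d-\ell$. By compactness, its $d-\ell$ largest eigenvalues are bounded below uniformly in $\nu'$. Thus $\Phi^*\le\ell+O(1/s)$. □

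Below the SNR scale in (16), nothing matters beyond selecting the anchors. This covers every fixed SNR.

**Proposition 1.** *Let $k\ge d$, $0\le\tau<k$ and $t=\min\{\tau,d\}$. Suppose either that $\gamma=o(\ln N)$, or that $k=N^{\theta+o(1)}$ with $\theta>0$ and $\gamma k=o(N\ln N)$. Then w.h.p.*

$$\mathrm{Err}^*=t+\frac{d-t}{1+\gamma}+\frac1{1+\gamma(k-\tau)/N}+o(1),$$

*and every set of $k$ nodes containing $\mathcal H$ attains this value up to $o(1)$.*

*Proof.* Let $|\mathcal A|=k-\tau$. Replace each anchor row by $v_j(h_j)\mathbf e_j$ and each other row by $N^{-1/2}\mathbf e_0$. The squared changes sum to $o(1/\gamma)$, by Lemma 1 in the first case and by Lemma 1 and (15) in the second.

Consider the matrix that stacks $\mathbf I$ on the rows $\sqrt\gamma\,\mathbf r_u^T$, $u\in\mathcal A$. Its singular values are at least one, and the replacement moves them by $o(1)$. Since also $\gamma/N\to0$,

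$$\mathrm{MSE}(\mathcal A)=|\mathcal H\setminus\mathcal A|+\frac{|\mathcal H\cap\mathcal A|}{1+\gamma}+\frac1{1+\gamma(k-\tau)/N}+o(1).$$

The adversary can always ensure $|\mathcal H\setminus\mathcal A|\ge t$, and cannot exceed $t$ if all anchors were selected. □

Theorem 1 and Proposition 1 locate the threshold for vanishing error when $k=N^{\theta+o(1)}$. Without erasures, $\mathrm{Err}^*\to0$ exactly when $\gamma k/N\to\infty$. For fixed $\tau\ge1$, it does so exactly when $\gamma k/(N\ln N)\to\infty$. Both statements follow by monotonicity in $\gamma$ and passage to subsequences, using $0<\Phi^*\le\Phi(\pi)=t/(1+s)$ for the second.

## 4. PERFORMANCE EVALUATIONS

We now evaluate two algorithms analytically against this optimum. The *robust greedy* algorithm of [2] first takes the $\tau$ nodes with smallest $\mathrm{MSE}(\{u\})$. It then repeatedly adds a node $u\notin\mathcal S$ minimizing

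$$\max_{\mathcal D\subseteq\mathcal S,\ |\mathcal D|=\tau}\mathrm{MSE}\big((\mathcal S\setminus\mathcal D)\cup\{u\}\big).\tag{20}$$

The *conventional greedy* algorithm repeatedly adds a node minimizing $\mathrm{MSE}(\mathcal S\cup\{u\})$. Ties may be broken arbitrarily.

**Theorem 2.** *Assume (16) with $\kappa=0$ and $\tau$ fixed.*

*(a) Suppose that $\theta=1$ or $p=1/2$, and that $\tau=1$ or $\tau\ge K-1$. Then the worst-case error of robust greedy tends to the optimum $t/(1+sg)$ of Corollary 1.*

*(b) If $\theta=1$, the worst-case error of conventional greedy is w.h.p. at least $t/(1+s)-o(1)$. For $\tau=1$ it tends to $1/(1+s)$.*

*Proof.* With $\mathbf C=\mathbf C(\mathcal A)$, adding $u$ to $\mathcal A$ reduces the MSE by

$$G_{\mathcal A}(u)=\frac{\gamma\|\mathbf C\mathbf r_u\|^2}{1+\gamma\mathbf r_u^T\mathbf C\mathbf r_u}.\tag{21}$$

Every non-anchor has $\gamma\|\mathbf r_u\|^2\le\eta$, where $\eta=O(a^6/k)$. Adding or removing it changes $\mathbf C$ by at most $\eta$, in norm and in trace. The anchor rows are nearly orthonormal and $\gamma\to\infty$, so $\mathrm{MSE}(\mathcal A)=K-|\mathcal A|+o(1)$ for $\mathcal A\subseteq\mathcal H$. Both algorithms therefore select all anchors before any other node.

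*Part (a).* Fix $\epsilon>0$ and consider the steps after $\epsilon k$ non-anchors have been selected. By (19), Lemma 2 and $\kappa=0$, for each $\boldsymbol\chi\in\{\pm1\}^d$ there is an unselected node $u_{\boldsymbol\chi}$ with $\mathbf w_{u_{\boldsymbol\chi}}=\mathbf c+\sqrt g\,\boldsymbol\chi+o(1)$. For $\mathcal A\subseteq\mathcal S$, (21) gives

$$k\,G_{\mathcal A}(u_{\boldsymbol\chi})\ge(s-o(1))\sum_{j=1}^d\Big(\beta_j+\sqrt g\sum_{i=1}^dC_{ji}\chi_i+o(1)\Big)^2,\tag{22}$$

where $\beta_j=aC_{j0}+\sum_{i=1}^dC_{ji}c_i$ depends on $\mathcal A$ but not on $\boldsymbol\chi$. In each of the two cases we find a potential $F=\mathrm{Err}(\mathcal S)+o(1)$ that satisfies, at every such step,

$$F_{\mathrm{new}}\le F-\frac{sgF^2/t-o(1)}k.\tag{23}$$

Suppose first that $\tau\ge d$. A maximizing $\mathcal D$ in (20), or in the definition of $\mathrm{Err}$, contains $\mathcal H$. Otherwise we could exchange a non-anchor of $\mathcal D$ for an anchor $h_j\notin\mathcal D$. Restoring the non-anchor lowers the MSE by at most $\eta$. By Lemma 3, erasing $h_j$ raises $C_{jj}$ by at least a positive constant, and it lowers no diagonal entry. The exchange would thus increase the MSE.

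Put $\mathcal A=\mathcal S\setminus\mathcal H$ and $F=\mathrm{MSE}(\mathcal A)$. For $\mathcal D\supseteq\mathcal H$, (21) gives $G_{\mathcal S\setminus\mathcal D}(u)=G_{\mathcal A}(u)+O(\eta^2)$, and $\eta^2=o(1/k)$. So the chosen node maximizes $G_{\mathcal A}$ up to $o(1/k)$. Averaging (22) over $\boldsymbol\chi$, and using $C_{00}=o(1)$ from Lemma 3,

$$k\max_{u\notin\mathcal S}G_{\mathcal A}(u)\ge sg\sum_{j=1}^dC_{jj}^2-o(1)\ge sgF^2/d-o(1).$$

This proves (23).

Suppose next that $\tau=1$. By Lemma 3, the worst erasure is an anchor. Put $F_j=\mathrm{MSE}(\mathcal S\setminus\{h_j\})$ and $F=\max_jF_j$, so the algorithm minimizes $F_{\mathrm{new}}$. For $\mathcal A=\mathcal S\setminus\{h_j\}$, Lemma 3 gives $C_{jj}=F_j+o(1)$ and $C_{ji}=o(1)$ for $i\ne j$. Choose $\chi_j$ to have the sign of the corresponding $\beta_j$, for each $j$. By (22), the single node $u_{\boldsymbol\chi}$ reduces every $F_j$ by at least $(sgF_j^2-o(1))/k$. Since $x-sgx^2/k$ is increasing on $[0,K]$ for large $k$, (23) follows.

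In both cases, Lemma 3 shows that $F$ lies between a positive constant and $t+o(1)$. By (23), $1/F$ grows by at least $(sg/t-o(1))/k$ per step. At termination,

$$F\le\frac t{1+(1-\epsilon)sg}+o(1).$$

Letting $\epsilon\to0$ and applying the lower bound of Theorem 1 proves (a).

*Part (b).* Put $\lambda=k/N\to0$ and $\mathbf q_u=(v_1(u),\dots,v_d(u))^T$. For the current set $\mathcal S\supseteq\mathcal H$, define

$$\mathbf m=\frac{a\sqrt N}k\sum_{u\in\mathcal S}\mathbf q_u=\frac1k\sum_{u\in\mathcal S\setminus\mathcal H}\mathbf w_u+o(1)=O(1).$$

By Lemma 1,

$$\mathbf C(\mathcal S)^{-1}=\begin{pmatrix}1+\gamma|\mathcal S|/N&\mathbf b^T\\ \mathbf b&\mathbf Q\end{pmatrix},\qquad \mathbf b=\frac{\gamma\lambda}a\mathbf m,\qquad \mathbf Q=\gamma(\mathbf I+o(1)).$$

In particular, $C_{00}\ge1/(2\gamma\lambda)$. Call $u$ regular if $\|\mathbf w_u-\boldsymbol\xi_u\|\le1$. For regular $u$, block elimination gives $\mathbf C\mathbf r_u=(z_0,\mathbf z)$ with

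$$z_0=C_{00}\big(N^{-1/2}-\mathbf b^T\mathbf Q^{-1}\mathbf q_u\big)=\frac{C_{00}}{\sqrt N}\Big(1-\frac\lambda{a^2}\big(\mathbf m^T\mathbf w_u+o(1)\big)\Big),$$

$$\|\mathbf z\|=\|\mathbf Q^{-1}(\mathbf q_u-\mathbf bz_0)\|=O\Big(\frac\lambda a\cdot\frac{C_{00}}{\sqrt N}\Big).$$

Both $\lambda^2/a^2$ and $\eta$ are $o(\lambda/a^2)$. Therefore (21) becomes

$$G_{\mathcal S}(u)=\frac{\gamma C_{00}^2}N\Big(1-\frac{2\lambda}{a^2}\big(\mathbf m^T\mathbf w_u+o(1)\big)\Big).\tag{24}$$

Since $\pi$ has mean zero, some type satisfies $\mathbf m^T\boldsymbol\xi\le0$. By Lemma 2(c), an unselected regular node with $\mathbf w_u=\boldsymbol\xi+o(1)$ is available. By (24), every regular node that the algorithm selects thus has $\mathbf m^T\mathbf w_u\le o(1)$.

A step replaces $\mathbf m$ by $\mathbf m+\mathbf w_u/k$. A regular step increases $\|\mathbf m\|^2$ by at most $o(1/k)$. There are at most $N^{1-\delta}$ other steps, each contributing $O(a^3/k)$. Since $\mathbf m=o(1)$ when $\mathcal S=\mathcal H$, it is also $o(1)$ at termination.

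A variable with values in $\{-p/\sigma,(1-p)/\sigma\}$ and mean $o(1)$ has variance $1+o(1)$. So every diagonal entry of $\operatorname{Cov}(\nu_{\mathcal S})$ tends to one. Both claims now follow from (18) and $\operatorname{tr}\mathbf M^{-1}\ge t^2/\operatorname{tr}\mathbf M$, which is an equality for $t=1$. □

The proof explains the gap between the algorithms when $\theta=1$. Conventional greedy expects the anchors to be observed, and it samples the neighbors of each anchor in their natural proportion $p$. Protection against the loss of an anchor calls for the proportion $1/2$. For $\tau=1$ this is worth a factor $1/(4p(1-p))$ in SNR.

Theorem 2(a) also strengthens the guarantee of [2] on these graphs. The bound in [2, Theorem 1] is a nonnegative multiple of a quantity that is at most $K-\mathrm{Err}^*-\tau\beta$, where $\beta\to1$ is the largest MSE reduction from one sample. It is therefore vacuous for $\tau\ge K$ under (16). In the cases covered by Theorem 2(a), the actual approximation ratio tends to one.

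## 5. CONCLUSION

We determined the limiting optimal error of robust sampling on dense Erdős–Rényi graphs at fixed bandwidth. In the cases of Theorem 2(a), the robust greedy algorithm of [2] cannot be improved to leading order. Its behavior for $1<\tau<K-1$ remains open, as does the optimum on Barabási–Albert graphs. Our expansions are in the small parameter $1/\sqrt{\ln N}$, so the results should not be read as numerical predictions for the graphs of 100 and 200 nodes simulated in [2].

## 6. REFERENCES

[1] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," *IEEE Transactions on Signal Processing*, vol. 66, no. 1, pp. 34–47, 2018.

[2] B. Güler, A. Jayawant, A. S. Avestimehr, and A. Ortega, "Robust graph signal sampling," in *IEEE ICASSP*, 2019.

[3] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," in *IPCO*, 2016, pp. 312–324.

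[4] I. Bogunovic, J. Zhao, and V. Cevher, "Robust maximization of non-submodular objectives," in *AISTATS*, 2018.

[5] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Resilient non-submodular maximization over matroid constraints," arXiv:1804.01013, 2018.

[6] S. Hata and H. Nakao, "Localization of Laplacian eigenvectors on random networks," *Scientific Reports*, vol. 7, 2017.

[7] J. Alt, R. Ducatez, and A. Knowles, "Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs," arXiv:2106.12519, 2021.

[8] A. Campbell, K. Luh, and S. O'Rourke, "Extreme eigenvalues of Laplacian random matrices with Gaussian entries," with an appendix by S. Arenas-Velilla and V. Pérez-Abreu, arXiv:2211.17175, 2022.

[9] A. Campbell, K. Luh, and S. O'Rourke, "Universality for the extreme eigenvalues of Laplacian random matrices," arXiv:2610.09076, 2026.

[10] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Annals of Statistics*, vol. 48, no. 3, 2020.

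[11] F. Pukelsheim, *Optimal Design of Experiments*, Wiley, 1993.

[12] H. P. Wynn, "The sequential generation of D-optimum experimental designs," *Annals of Mathematical Statistics*, vol. 41, no. 5, 1970.

[13] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, vol. 1, pp. 233–241, 1981.

[14] B. Bollobás, *Random Graphs*, 2nd ed., Cambridge University Press, 2001.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[16] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *Journal of Combinatorial Theory, Series A*, vol. 47, pp. 124–133, 1988.
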